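# Plant-Independent Learning of Globally Near-Optimal Structured Output Feedback for Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tuning of a block diagonal, positive semidefinite static output feedback gain for an unknown detectable linear port-Hamiltonian plant. The cost is quadratic in the input and output, the initial state is random with bounded kurtosis, and a rollout reveals only its cost. If the weights $Q,R$ have the block structure of the gain, then a gain within a factor $1+\varepsilon$ of the global optimum can be learned with a number of rollouts that does not depend on the plant. For $m$ ports, $(m+1)^{O(\chi/\varepsilon+\chi\ln\chi)}$ rollouts suffice, where $\chi^2$ is the ratio of the extreme eigenvalues of $QR$. For small $\varepsilon$, large $m$ and worst-case weights, every algorithm that tests passive gains needs $m^{\Omega(\chi/\varepsilon)}$ rollouts. If the weights lack the block structure and $\varepsilon$ is small, no plant-independent number of rollouts with feasible gains suffices. These bounds count rollouts, not computation.

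## I. Introduction

Policy gradient methods find the global optimum of the state feedback Linear Quadratic Regulator (LQR) [1]. For static output feedback the cost can have several local minima, and the guarantees for gradient methods concern stationarity [2]. Takakura and Sato [3] treated the model free problem with convex constraints. They proved that a projected one-point method reaches an $\varepsilon$-stationary point after $O(\varepsilon^{-6}\log(1/\delta))$ rollouts. Zhang et al. [4] later used two-point estimates and stationarity to learn stabilizing output feedback gains. In both works the sample size and step size depend on the unknown plant.

The constraints in [3] are motivated by two examples: decentralized gains, and positive semidefinite gains for port-Hamiltonian plants. In the second example, stability needs no model. We ask whether passivity also gives a guarantee of *global optimality* that is free of the model.

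Passivity is known to simplify optimal control. Pates [5] obtained explicit optimal controllers for certain classes of passive reciprocal networks, and Scruggs [6] gave a convex approach to passive dynamic feedback with a known model. Global tuning from cost values has been studied through safe Bayesian optimization [7] and for PID control [8]. The inference of optimal decisions from local information is studied for finite-horizon Markov decision processes in [9]. We know of no earlier bound for near-optimal static output feedback that is uniform over all port-Hamiltonian plants.

*Contribution:* We take the input-output cost of [3], detectable port-Hamiltonian plants, initial states of bounded kurtosis, and block diagonal positive semidefinite gains.

- For block diagonal weights, finitely many derivatives of the cost at one known gain determine a $(1+\varepsilon)$-optimal gain. This yields a nonadaptive algorithm whose number of rollouts is independent of the order, norms and stability margin of the plant (Theorems 1 and 2). For fixed $m$, a second algorithm uses polynomially many rollouts in $1/\varepsilon$ (Theorem 3).
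- For small $\varepsilon$ and large $m$, the minimax number of rollouts with passive test gains is $m^{\Theta(\chi/\varepsilon)}$ (Theorem 4 and Corollary 1).
- Learning to every accuracy from a plant-independent number of rollouts with feasible gains is possible if and only if both weights are block diagonal (Theorems 2 and 5).

We use several classical tools: scattering variables [10], Lavrentiev regularization [11], the Herglotz representation [12], and the median of means [13]. Recovering global information from a truncated Taylor series is in the spirit of Barvinok's method [14]. The first lower bound uses the orthogonality of parities, as in statistical query lower bounds [15].

*Paper organization:* Section II states the problem. Section III constructs a local surrogate for the cost, and Section IV learns it from rollouts. Section V proves the lower bounds, and Section VI concludes.

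*Notation:* $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, and $e_i$ is the $i$-th unit vector. The $j$-th Taylor coefficient of $g$ at $0$ is $[z^j]g$. An operator $\mathcal A$ is *accretive* if $\operatorname{Re}\langle x,\mathcal Ax\rangle\ge0$ for all $x$. A real gain is *passive* if $K+K^\top\succeq0$. Constants in asymptotic bounds on rollout counts and degrees are absolute.

## II. Problem Formulation

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)\sim\mathcal D,$$
with $u,y\in\mathbb R^m$. The matrices, the state dimension and $\mathcal D$ are unknown.

**Assumption 1.**

1. The plant is port-Hamiltonian: there is an unknown $H\succ0$ with $A^\top H+HA\preceq0$ and $C=B^\top H$.
2. $(A,C)$ is detectable.
3. For a known $\kappa\ge1$ and all $c$, $\;E(c^\top x(0))^4\le\kappa\,(E(c^\top x(0))^2)^2<\infty$.

Item 3 holds with $\kappa=3$ for every Gaussian distribution and for the uniform distribution on a centered cube. The covariance may be singular. Item 1 gives
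$$\tfrac{d}{dt}\,x^\top Hx\le2y^\top u.\tag{1}$$

Every $K\succ0$ is stabilizing. Indeed, if $(A-BKC)v=\mu v$ with $\operatorname{Re}\mu\ge0$, then $0\le\operatorname{Re}\mu\;v^*Hv\le-(Cv)^*KCv$. Hence $Cv=0$, and detectability gives $v=0$.

Fix a partition of the $m$ ports. Let $\mathbb V$ be the space of real symmetric matrices that are block diagonal for this partition, let $d=\dim\mathbb V\le m^2$, and put
$$\Omega=\{K\in\mathbb V:K\succeq0\}.$$
One block gives the whole semidefinite cone, and $m$ blocks give decentralized control. For known $Q,R\succ0$ and the feedback $u=-Ky$, define
$$\tilde f(K;x(0))=\int_0^\tau(y^\top Qy+u^\top Ru)\,dt,\qquad f(K)=E\tilde f(K;x(0)),\qquad f^*=\inf_\Omega f.$$
Sections III and IV hold for every horizon $\tau\in(0,\infty]$. Section V takes $\tau=\infty$.

A *rollout* at $K$ returns only the number $\tilde f(K;x(0))$, for a fresh unobserved $x(0)\sim\mathcal D$. This is the information used in Algorithm 1 of [3]. An algorithm may be randomized and may choose its gains adaptively. Its output $\hat K$ is *$(1+\varepsilon)$-optimal* if $f(\hat K)\le(1+\varepsilon)f^*$.

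Except in Theorem 5, we also assume the following.

**Assumption 2.** $Q,R\in\mathbb V$.

This is no restriction when there is one block. Put
$$\chi=\sqrt{\lambda_{\max}(QR)/\lambda_{\min}(QR)}.$$

Write $Q^{1/2}RQ^{1/2}=U\Lambda^2U^\top$, with $U$ block diagonal orthogonal and $\Lambda$ positive diagonal, and let $L=\Lambda^{-1/2}U^\top Q^{1/2}$. Passing to the ports $Ly$ and $L^{-\top}u$ preserves Assumption 1 and $\Omega$, and turns both weights into $\Lambda$. After scaling the cost, we may therefore assume
$$Q=R=\Lambda,\qquad\chi^{-1}I\preceq\Lambda\preceq I.\tag{2}$$
The gain $I$ in these coordinates is $K_\sharp=L^\top L$ in the original ones. It solves $K_\sharp RK_\sharp=Q$.

## III. Properties of the Objective Function

### A. A power series for the cost

Define the reflection coefficient
$$\Theta(K)=(I-K)(I+K)^{-1}.$$
This map is its own inverse. It takes the positive definite elements of $\mathbb V$ onto the open unit ball of $\mathbb V$. Let $\mathbb V_{\mathbb C}$ be the complexification of $\mathbb V$.

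**Lemma 1.** We have $f^*<\infty$. There are homogeneous polynomials $F_j$ of degree $j$ on $\mathbb V_{\mathbb C}$, with real coefficients, such that
$$|F_j(\Theta)|\le4\chi f^*(j+1)\|\Theta\|^j.\tag{3}$$
Their sum $F=\sum_jF_j$ satisfies $f(K)=F(\Theta(K))$ for every $K\succ0$ in $\Omega$. As $\tau\to\infty$, the function $F$ converges to its infinite-horizon version, uniformly on every ball of radius less than $1$.

*Proof.* Introduce the waves $a=(y+u)/\sqrt2$ and $b=(y-u)/\sqrt2$. The plant becomes
$$\dot x=(A-BC)x+\sqrt2Ba,\qquad b=\sqrt2Cx-a.$$
By (1), $\|b\|^2\le\|a\|^2+x(0)^\top Hx(0)$ in $L^2(0,\tau)$. Thus
$$b=b_0+Sa,\tag{4}$$
where $b_0\in L^2$ is linear in $x(0)$ and $S$ is a causal contraction.

The feedback law reads $a=\Theta(K)b$, and the cost is $\langle a,\Lambda a\rangle+\langle b,\Lambda b\rangle$. In particular, $f(I)<\infty$. For every $K\in\Omega$, (2) and (4) give
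$$\|b_0\|^2\le2(\|a\|^2+\|b\|^2)\le2\chi\tilde f(K;x(0)).$$
Hence $E\|b_0\|^2\le2\chi f^*$.

For $\|\Theta\|<1$ the closed loop has $b=\sum_ib_i$, where $b_i=(S\Theta)^ib_0$. Using transposes without conjugation, put
$$F_j(\Theta)=E\int_0^\tau\Big(\sum_{i+l=j}b_i^\top\Lambda b_l+\sum_{i+l=j-2}(\Theta b_i)^\top\Lambda\Theta b_l\Big)dt.$$
There are at most $2(j+1)$ terms, each bounded by $\|\Theta\|^jE\|b_0\|^2$. This proves (3) and the expansion.

By causality, the signals $b_i$ for finite $\tau$ are restrictions of those for $\tau=\infty$. So each polynomial $F_j$ converges as $\tau\to\infty$, and (3) controls the tails uniformly. ∎

### B. Attenuated gains

The optimal reflection coefficient can be arbitrarily close to the unit sphere, where (3) does not control the series. We move it inward by attaching a shunt and a series resistor to the controller. For $K\in\Omega$ and $\operatorname{Re}\eta>0$, put
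$$K_\eta=\big((K+\eta\Lambda)^{-1}+\eta\Lambda\big)^{-1},\qquad K_0=K.$$
The inverses exist because inversion preserves the class of matrices with positive definite Hermitian part. Since $\Lambda\in\mathbb V$, we have $K_\eta\in\mathbb V_{\mathbb C}$. For real $\eta>0$, the gain $K_\eta$ is a positive definite element of $\Omega$.

**Lemma 2.** If $K\in\Omega$, $\operatorname{Re}\eta>0$ and $|\eta|\le2$, then
$$\|\Theta(K_\eta)\|\le1-\frac{\operatorname{Re}\eta}{5\chi}.$$

*Proof.* For $y\in\mathbb C^m$, put $v=K_\eta y$ and $w=y-\eta\Lambda v$, so that $v=(K+\eta\Lambda)w$. Then
$$\operatorname{Re}v^*y\ge\frac{\operatorname{Re}\eta}{\chi}(\|w\|^2+\|v\|^2),\qquad\|y+v\|^2\le(\|w\|+3\|v\|)^2\le10(\|w\|^2+\|v\|^2).$$
Therefore
$$\|y-v\|^2=\|y+v\|^2-4\operatorname{Re}v^*y\le\Big(1-\frac{2\operatorname{Re}\eta}{5\chi}\Big)\|y+v\|^2.$$
Since $\Theta(K_\eta)(y+v)=y-v$, the claim follows. ∎

### C. A local surrogate for the global problem

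For an integer $k\ge2$, define the Riesz mean of a power series $g$ by
$$\mathcal Rg=\sum_{j\ge0}r_j\,[z^j]g,\qquad r_j=\frac{\max(k-1-j,0)^2}{k^2}.$$
Let $U_j(\cos\psi)=\sin((j+1)\psi)/\sin\psi$. These are the Taylor coefficients of $(1-2z\cos\psi+z^2)^{-1}$.

**Lemma 3.** For $0<\psi\le\pi$ and $q=2-2\cos\psi$,
$$\frac1{q+16/k^2}\le\sum_{j\ge0}r_jU_j(\cos\psi)\le\frac1q.$$

*Proof.* See Appendix A. ∎

Put $\eta(z)=(1-z)/(1+z)$. The disc $|z|\le1/3$ is mapped onto the disc with diameter $[1/2,2]$. By Lemma 2,
$$\|\Theta(K_{\eta(z)})\|\le1-\frac1{10\chi}\qquad(K\in\Omega,\ |z|\le1/3).\tag{5}$$
For $P$ holomorphic on the open unit ball of $\mathbb V_{\mathbb C}$, define
$$\Phi_P(K)=\mathcal R\big[z\mapsto P(\Theta(K_{\eta(z)}))\big].$$
This uses $P$ only on the ball in (5). Nevertheless, $\Phi_F$ suffices to optimize over all of $\Omega$.

**Theorem 1.** Under Assumptions 1 and 2, in the coordinates (2), every $K\in\Omega$ satisfies
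$$f(K_\eta)\le(1+\eta)^2f(K)\qquad(\eta>0).\tag{6}$$
Moreover, for $k>300$ and $\eta_*=2/(k-2)$,
$$\Big(1-\frac{300}k\Big)f(K_{\eta_*})\le\Phi_F(K)\le\Big(1+\frac{300}k\Big)f(K).\tag{7}$$

*Proof.* It suffices to treat finite $\tau$. Indeed, as $\tau\to\infty$ the costs converge monotonically, and $\Phi_F(K)$ converges by Lemma 1, (5) and Cauchy's formula. We fix $x(0)$ and take expectations at the end.

*Step 1: a resolvent formula.* On $L^2(0,\tau)$ we have $y=y_0+Gu$, where $G$ is bounded and, by (1), accretive. Under the gain $K_\eta$ with $\eta\ge0$, put $v=-u$ and $w=y-\eta\Lambda v$. The closed-loop equations are
$$(K+\eta\Lambda)w-v=0,\qquad w+(G+\eta\Lambda)v=y_0.$$
With $W=\operatorname{diag}(\Lambda,\Lambda)$ and $\zeta_\eta=W^{1/2}(w,v)$, they become
$$(\mathcal A+\eta)\zeta_\eta=h,\qquad\mathcal A=W^{-1/2}\begin{pmatrix}K&-I\\I&G\end{pmatrix}W^{-1/2},\qquad h=W^{-1/2}\begin{pmatrix}0\\y_0\end{pmatrix}.$$
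The operator $\mathcal A$ is accretive. Since $h=\mathcal A\zeta_0$ and $\|\mathcal A(\mathcal A+\eta)^{-1}\|\le1$ for $\eta>0$, we have $\|\zeta_\eta\|\le\|\zeta_0\|$.

The cost under $K_\eta$ is $\|(I+\eta\mathcal N)\zeta_\eta\|^2$, where $\mathcal N=\begin{pmatrix}0&\Lambda\\0&0\end{pmatrix}$ has norm at most $1$. In particular, $\tilde f(K;x(0))=\|\zeta_0\|^2$.

The operator $T=(I+\mathcal A)^{-1}(I-\mathcal A)$ is a contraction. For $-1<z<1$, put
$$\xi(z)=(I-zT)^{-1}(I-T)\zeta_0,\qquad p(z)=\|\xi(z)\|^2.$$
Since $\mathcal A+\eta(z)=(I+\mathcal A)(I-zT)/(1+z)$, we get $\zeta_{\eta(z)}=\frac{1+z}2\xi(z)$. Hence
$$g(z):=\tilde f(K_{\eta(z)};x(0))=\Big\|\frac{1+z}2\xi(z)+\frac{1-z}2\mathcal N\xi(z)\Big\|^2\le p(z)\le(1+\eta(z))^2\|\zeta_0\|^2.\tag{8}$$
This proves (6).

*Step 2: the Riesz mean of $p$.* With $\eta=\eta(z)$,
$$(1-z^2)p(z)=4\eta\|\zeta_\eta\|^2=4\big\langle h,(\eta I+\mathcal A+\mathcal A^*+\eta^{-1}\mathcal A\mathcal A^*)^{-1}h\big\rangle.$$
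For complex $\eta$ with $\operatorname{Re}\eta>0$, the operator being inverted has Hermitian part at least $(\operatorname{Re}\eta)I$. So $(1-z^2)p(z)$ extends holomorphically to $|z|<1$ with nonnegative real part.

Herglotz's theorem [12] states that a nonnegative harmonic function on the disc is the Poisson integral of a finite positive measure. We apply it to this real part and restrict to real $z$. This gives a finite positive measure $\mu$ on $[0,\pi]$ with
$$p(z)=\int\frac{d\mu(\psi)}{1-2z\cos\psi+z^2},\qquad\text{so that}\qquad zp(z)=\int\frac{d\mu}{q+(1-z)^2/z}\quad(0<z<1).$$
Letting $z\uparrow1$ and using (8), we obtain $\int d\mu/q\le\|\zeta_0\|^2$. In particular, $\mu$ has no atom at $0$.

Set $z_*=1-4/k$. Then $\eta(z_*)=\eta_*$ and $(1-z_*)^2/z_*\ge16/k^2$. Integrating Lemma 3 against $\mu$ gives
$$z_*p(z_*)\le\mathcal Rp\le\|\zeta_0\|^2.\tag{9}$$

*Step 3: comparing $g$ and $p$.* Write $\xi(z)=(1-z)\sigma(z)$, where
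$$\sigma(z)=\sum_j\sigma_jz^j,\qquad\sigma_j=(I+T+\dots+T^j)\xi(0).$$
Since $\xi(0)=(I-z_*T)\xi(z_*)$,
$$\sigma_j=(I-T^{j+1})\xi(z_*)+\tfrac4k(T+\dots+T^{j+1})\xi(z_*).$$
Thus $\|\sigma_j\|\le6\|\xi(z_*)\|$ for $j<k$.

With the contraction $\mathcal M=(\mathcal N-I)/2$, the formula for $g$ in (8) reads
$$g(z)=p(z)+(1-z)^3c(z),\qquad c(z)=2\langle\sigma(z),\mathcal M\sigma(z)\rangle+(1-z)\|\mathcal M\sigma(z)\|^2.$$
For $j<k$, the coefficients $c_j=[z^j]c$ therefore satisfy $|c_j|\le144(j+1)p(z_*)$.

The third difference $r_j-3r_{j+1}+3r_{j+2}-r_{j+3}$ equals $k^{-2}$ for $j\in\{k-3,k-2\}$ and vanishes for all other $j\ge0$. Hence
$$|\mathcal Rg-\mathcal Rp|=\frac{|c_{k-3}+c_{k-2}|}{k^2}\le\frac{288}k\,p(z_*).$$
Combining this with (8) and (9),
$$\Big(1-\frac{292}k\Big)g(z_*)\le\mathcal Rg\le\Big(1+\frac{288}{k-4}\Big)\|\zeta_0\|^2.$$
Finally, $g$ is a quadratic form in $x(0)$ with coefficients analytic in $z$. Thus $E\mathcal Rg=\Phi_F(K)$, and (7) follows. ∎

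## IV. Model Free Algorithm

### A. Taylor polynomial estimation

**Lemma 4.** Let $K\in\Omega$ with $K\succ0$, and let $\gamma,\delta\in(0,1)$. From $\lceil16\kappa/\gamma^2\rceil\,\lceil8\ln(1/\delta)\rceil$ rollouts at $K$, one can compute $\hat f$ such that $|\hat f-f(K)|\le\gamma f(K)/2$ with probability at least $1-\delta$.

*Proof.* The rollout cost is a finite sum of squares of linear forms in $x(0)$. Minkowski's inequality and Assumption 1 give $E\tilde f^2\le\kappa f(K)^2$. By Chebyshev's inequality, a mean of $\lceil16\kappa/\gamma^2\rceil$ rollouts has the stated accuracy with probability at least $3/4$. Take the median of $\lceil8\ln(1/\delta)\rceil$ such means and apply Hoeffding's inequality. ∎

Let $E_1,\dots,E_d$ be the basis of $\mathbb V$ formed by the matrices $e_ie_i^\top$ and $e_ie_j^\top+e_je_i^\top$, with $i<j$ in the same block. Each has norm $1$. We write $\Theta=\sum_i\theta_iE_i$, and note that $|\theta_i|\le\|\Theta\|$.

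**Algorithm 1 (Taylor Polynomial Estimation).** The inputs are an integer $D\ge1$ and $\delta\in(0,1)$.

1. Set $\rho=1/(400(d+1)^2)$, $\gamma=(2\rho)^{2D}$ and $n_0=\binom{d+2D}{d}$.
2. For each of the $n_0$ multi-indices $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|\le2D$, take the gain whose reflection coefficient has coordinates $\theta=\rho\alpha/(2D)$. Estimate its cost by Lemma 4, with parameters $\gamma$ and $\delta/n_0$.
3. Interpolate these estimates by a polynomial in $\theta$ of degree at most $2D$.
4. Return the part $P$ of this polynomial of degree at most $D$.

**Lemma 5.** With probability at least $1-\delta$,
$$|P(\Theta)-F(\Theta)|\le1620\,\chi^3e^{-D/(20\chi)}f^*$$
for all $\Theta\in\mathbb V_{\mathbb C}$ with $\|\Theta\|\le1-1/(10\chi)$.

*Proof.* Write $n=2D$ and $F_{\le n}=\sum_{j\le n}F_j$. We work on the event that every estimate has relative error at most $\gamma$, which has probability at least $1-\delta$.

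Every node has norm at most $\rho$. By (3), at each node
$$F\le16\chi f^*,\qquad|F-F_{\le n}|\le4\chi f^*\sum_{j>n}(2\rho)^j\le4\chi\gamma f^*.$$
So the estimates differ from the values of $F_{\le n}$ by numbers $\epsilon_\alpha$ with $|\epsilon_\alpha|\le20\chi\gamma f^*$.

Newton's forward difference formula interpolates on these nodes and reproduces polynomials of degree at most $n$. The interpolant minus $F_{\le n}$ is therefore
$$\sum_{|\alpha|\le n}(\Delta^\alpha\epsilon)_0\prod_{i=1}^d\binom{n\theta_i/\rho}{\alpha_i},\qquad|(\Delta^\alpha\epsilon)_0|\le2^n\cdot20\chi\gamma f^*.$$

We use the submultiplicative norm $\|\sum_\beta c_\beta\theta^\beta\|_\rho=\sum_\beta|c_\beta|\rho^{|\beta|}$. The $i$-th binomial factor has norm $\binom{n+\alpha_i-1}{\alpha_i}$. Comparing coefficients in $(1-z)^{-nd}$ gives
$$\sum_{|\alpha|\le n}\prod_i\binom{n+\alpha_i-1}{\alpha_i}=\binom{nd+n}{n}\le(e(d+1))^n.$$
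Discarding monomials does not increase this norm. Since $P-F_{\le D}$ has degree at most $D$, on the set $\max_i|\theta_i|\le1$ we obtain
$$|P-F_{\le D}|\le\rho^{-D}(2e(d+1))^{2D}\,20\chi\gamma f^*=20\chi f^*\Big(\frac{16e^2}{400}\Big)^D\le20\chi e^{-D}f^*.$$

For $\varrho=1-1/(10\chi)$ and $\|\Theta\|\le\varrho$, (3) also gives
$$|F-F_{\le D}|\le\frac{4\chi f^*\varrho^{D/2}}{(1-\sqrt\varrho)^2}\le1600\chi^3e^{-D/(20\chi)}f^*.$$
Adding the last two bounds proves the lemma. ∎

### B. Global optimality

**Algorithm 2 (Surrogate Minimization).** The inputs are $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.

1. Set $k=\lceil3000/\varepsilon\rceil$, $\eta_*=2/(k-2)$ and $D=\lceil20\chi\ln(16200\chi^33^k/\varepsilon)\rceil$.
2. Compute $P$ by Algorithm 1.
3. If $\inf_\Omega\Phi_P>0$, choose $\bar K\in\Omega$ with $\Phi_P(\bar K)\le(1+\varepsilon/10)\inf_\Omega\Phi_P$. Otherwise set $\bar K=I$.
4. Return $\hat K=\bar K_{\eta_*}$.

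Step 3 uses no rollouts. The function $\Phi_P$ is explicit and continuous, so $\bar K$ can be taken as the first suitable element of a fixed dense sequence in $\Omega$.

The next theorem is the main result.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 returns a stabilizing gain $\hat K\in\Omega$, and with probability at least $1-\delta$,
$$f(\hat K)\le(1+\varepsilon)\inf_{K\in\Omega}f(K).$$
The number of rollouts is at most
$$\kappa\,(d+1)^{O(\chi/\varepsilon+\chi\ln\chi)}\ln(2/\delta).$$
The test gains are fixed in advance and belong to $\Omega$. In the original coordinates they satisfy $0.99K_\sharp\preceq K\preceq1.01K_\sharp$.

*Proof.* The output is a positive definite element of $\Omega$, so it is stabilizing. The claim about the test gains follows from $\rho\le1/1600$. The rollout count follows from Lemma 4 and the bounds
$$n_0\le(d+1)^{2D},\qquad\gamma^{-2}\le(d+1)^{40D},\qquad D=O(\chi/\varepsilon+\chi\ln\chi).$$

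If $f^*=0$, then $F=0$ by (3), so $f(\hat K)=0$. Assume now that $f^*>0$ and that the event of Lemma 5 holds. By (5) and Cauchy's estimates on $|z|=1/3$,
$$\sup_\Omega|\Phi_P-\Phi_F|\le3^k\cdot1620\chi^3e^{-D/(20\chi)}f^*\le\varepsilon f^*/10.$$
Both $f(K)$ and $f(K_{\eta_*})$ are at least $f^*$. Theorem 1 therefore gives
$$(1-\varepsilon/5)f(K_{\eta_*})\le\Phi_P(K)\le(1+\varepsilon/5)f(K)\qquad(K\in\Omega).\tag{10}$$
In particular, $\inf_\Omega\Phi_P>0$, and
$$f(\hat K)\le\frac{(1+\varepsilon/10)(1+\varepsilon/5)}{1-\varepsilon/5}f^*\le(1+\varepsilon)f^*.\qquad∎$$

**Remark 1.** The infinite-horizon guarantee does not require infinitely long rollouts. Lemma 4 gives relative error $\gamma/2$, whereas Lemma 5 needs only $\gamma$. Suppose that $\Sigma=E\,x(0)x(0)^\top\succ0$ and that $\|e^{(A-BKC)t}\|\le Me^{-\nu t}$ at the test gains. Stopping at time $t$ then causes a relative bias of at most $M^2\operatorname{cond}(\Sigma)e^{-2\nu t}$. So rollouts of duration
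$$(2\nu)^{-1}\ln\big(2M^2\operatorname{cond}(\Sigma)/\gamma\big)$$
suffice. Their duration depends on the plant, but their number does not.

### C. Gains with few parameters

**Theorem 3.** Under Assumptions 1 and 2, for $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, a stabilizing $(1+\varepsilon)$-optimal gain in $\Omega$ can be found with probability at least $1-\delta$ from
$$\kappa\,(2\chi/\varepsilon)^{O(d)}\ln(2/\delta)$$
rollouts at positive definite gains in $\Omega$.

*Proof.* Let $\omega=\varepsilon/(50\chi)$ and $\mathcal B=\{\Theta\in\mathbb V:\|\Theta\|\le1-\omega\}$. By Lemma 2 and (6) with $\eta=\varepsilon/10$,
$$\min_{\mathcal B}F\le(1+\varepsilon/10)^2f^*.$$

Let $\Theta,\Theta'\in\mathcal B$ be at distance at most $r=\varepsilon\omega/(30\sqrt\chi)$. Their closed-loop waves satisfy
$$b'-b=(I-S\Theta')^{-1}S(\Theta'-\Theta)b.$$
Hence $\|b'-b\|\le r\|b\|/\omega$ and $\|a'-a\|\le2r\|b\|/\omega$. By (2) and the triangle inequality, $F(\Theta')\le(1+\varepsilon/10)^2F(\Theta)$.

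Choose an $r$-net in $\mathcal B$ with at most $(3/r)^d$ points. By Lemma 4 and a union bound, estimate all their costs to relative accuracy $\varepsilon/10$. The gain with the smallest estimate has cost at most
$$\frac{(1+\varepsilon/10)^5}{1-\varepsilon/10}f^*\le(1+\varepsilon)f^*.\qquad∎$$

## V. Lower Bounds

In this section $\tau=\infty$ and $x(0)=X\bar x$, where $\bar x$ is fixed and $X$ is a scalar standard Gaussian. A rollout at $K$ returns $X^2f(K)$.

This response makes sense for any measurable function $f$ with values in $(0,\infty]$. Fix an algorithm with test gains $K^1,\dots,K^N$ and output $\hat K$. Let $\mathbb P_f$ be the law of its run and $E_f$ the corresponding expectation. Put
$$\operatorname{dist}(\alpha,\beta)=1-\frac{\min(\alpha,\beta)}{\max(\alpha,\beta)},\qquad\operatorname{dist}(\infty,\infty)=0.$$

**Lemma 6.**

(a) The total variation distance between $\mathbb P_f$ and $\mathbb P_{f'}$ is at most $E_f\sum_{i=1}^N\operatorname{dist}(f(K^i),f'(K^i))$.

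(b) Suppose that $f_n\to f$ pointwise, and that $f_n(K)=\infty$ whenever $f(K)=\infty$. Then for every real $c$,
$$\limsup_n\mathbb P_{f_n}\big(f_n(\hat K)\le c\big)\le\mathbb P_f\big(f(\hat K)\le c\big).$$

*Proof.* If $\alpha\le\beta<\infty$, the density of $N(0,\beta)$ is at least $\sqrt{\alpha/\beta}$ times that of $N(0,\alpha)$. So the responses $X^2\alpha$ and $X^2\beta$ can be coupled to differ with probability at most $\operatorname{dist}(\alpha,\beta)$. This also holds trivially when $\beta=\infty$. Give the two runs the same internal randomness, and couple their responses until they first differ. This proves (a).

In (b), dominated convergence shows that the bound in (a) tends to zero. Also,
$$\limsup_n\mathbf 1\{f_n(K)\le c\}\le\mathbf 1\{f(K)\le c\}$$
for every $K$. The reverse Fatou lemma completes the proof. ∎

### A. The exponent is optimal

We allow algorithms to test and return any passive gain, even an unstructured or nonsymmetric one. Every other gain destabilizes a plant in our class, namely $\dot x=v^\top u$, $y=vx$ with $v^\top Kv<0$. Passive gains satisfy $\|\Theta(K)\|\le1$.

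For a real $m\times m$ matrix $S$ with $\|S\|<1$, define the static cost
$$\varphi_S(K)=a^\top\Lambda a+b^\top\Lambda b,\qquad\text{where }b=e_1+Sa,\quad a=\Theta(K)b.\tag{11}$$

**Lemma 7.** Let $S_1,\dots,S_M$ be real matrices of norm less than $1$. There is a sequence of stable port-Hamiltonian plants, with initial states of the form $X\bar x$, whose costs converge to $M^{-1}\sum_l\varphi_{S_l}(K)$ for every passive $K$.

*Proof.* See Appendix B. ∎

**Theorem 4.** Let $\chi\ge1$, $0<\varepsilon\le1/50$, $\ell=\lfloor\chi/(50\varepsilon)\rfloor$ and $m>\ell$. Take any partition of the ports and
$$Q=R=\operatorname{diag}(1,\chi^{-1},\dots,\chi^{-1}).$$
Suppose that an algorithm uses $N$ rollouts at passive gains. Suppose also that it returns a $(1+\varepsilon)$-optimal passive gain with probability at least $1/2$ for every stable port-Hamiltonian plant with Gaussian initial state. Then
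$$N\ge\frac1{8(\ell+1)^2}\binom{m-1}{\ell}^{1/2}-\frac1{2\varepsilon}.$$

*Proof.* Put $\beta=1-1/(2(\ell+1))$, so that $\beta^{\ell+1}\ge1/2$. For $J=\{j_1<\dots<j_\ell\}\subset\{2,\dots,m\}$ and $\varsigma\in[-1,1]$, define the weighted cycle
$$S_{J,\varsigma}=\beta\Big(e_{j_1}e_1^\top+\sum_{i=1}^{\ell-1}e_{j_{i+1}}e_{j_i}^\top+\varsigma\,e_1e_{j_\ell}^\top\Big).$$
Its norm is $\beta$. Its static cost $\varphi_{J,\varsigma}$ thus satisfies
$$0<\varphi_{J,\varsigma}\le2(1-\beta)^{-2}=8(\ell+1)^2.$$

Let $M=\binom{m-1}\ell$. For a sign vector $s=(s_2,\dots,s_m)$, put $s_J=\prod_{j\in J}s_j$ and
$$f_s=\frac1M\sum_J\varphi_{J,s_J},\qquad\bar f=\frac1M\sum_J\frac{\varphi_{J,1}+\varphi_{J,-1}}2.$$

*Step 1: $\bar f(K)\ge1$ for every passive $K$.* Write $\Theta=\Theta(K)$, and let $b_1$ be the first coordinate of $b$ in (11). The first row of $S_{J,0}$ is zero, so $b=b_1e_1+S_{J,0}\Theta b$. Consequently
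$$b_1=1+\varsigma\lambda b_1,\qquad\lambda=\beta\,e_{j_\ell}^\top\Theta(I-S_{J,0}\Theta)^{-1}e_1.$$
This equation is solvable for every $\varsigma\in[-1,1]$, so $|\lambda|<1$. Since $\varphi_{J,\varsigma}\ge b_1^2$,
$$\frac{\varphi_{J,1}+\varphi_{J,-1}}2\ge\frac{(1-\lambda)^{-2}+(1+\lambda)^{-2}}2\ge1.$$

*Step 2: each $f_s$ has a good diagonal gain.* Put $w=1+2\ell/\chi$ and $\theta=1/(2w)$, and take $\Theta=\operatorname{diag}(-\theta,s_2,\dots,s_m)$ in (11). The signs cancel around every cycle, so
$$b_1=(1+\beta^{\ell+1}\theta)^{-1}\le(1+\theta/2)^{-1}.$$
At each port in $J$, both waves have modulus at most $\theta b_1$. They vanish outside $J\cup\{1\}$. Every term of $f_s$ is therefore at most
$$\frac{1+w\theta^2}{(1+\theta/2)^2}=\frac1{1+1/(4w)}<\frac1{1+4\varepsilon},$$
where we used $w\le3/(50\varepsilon)$. By continuity, the strict inequality survives a slight shrinking of $\Theta$. So $f_s(K)<1/(1+4\varepsilon)$ for some positive diagonal $K$, which belongs to $\Omega$.

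Apply Lemma 7 to $f_s$. For all sufficiently late plants in the sequence, a $(1+\varepsilon)$-optimal gain has cost at most $(1+\varepsilon)/(1+4\varepsilon)\le1-2\varepsilon$. Lemma 6(b) gives
$$\mathbb P_{f_s}\big(f_s(\hat K)\le1-2\varepsilon\big)\ge\tfrac12\qquad\text{for every }s.\tag{12}$$

*Step 3: a rollout reveals little about $s$.* Let $s$ be uniformly distributed. The parities $s_J$ are orthonormal, and
$$f_s-\bar f=\frac1M\sum_Js_J\frac{\varphi_{J,1}-\varphi_{J,-1}}2.$$
For every fixed passive $K$, the Cauchy–Schwarz inequality therefore gives
$$E_s|f_s(K)-\bar f(K)|\le\frac{4(\ell+1)^2}{\sqrt M}.\tag{13}$$
Since $\bar f\ge1$, we have $\operatorname{dist}(\bar f,f_s)\le|\bar f-f_s|$. By (12), Lemma 6(a) and Markov's inequality,
$$\frac12\le E_{\bar f}\Big[\sum_{i=1}^N|f_s(K^i)-\bar f(K^i)|+\frac{|f_s(\hat K)-\bar f(\hat K)|}{2\varepsilon}\Big].$$
The law $\mathbb P_{\bar f}$ does not depend on $s$. Averaging over $s$ and using (13),
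$$\frac12\le\Big(N+\frac1{2\varepsilon}\Big)\frac{4(\ell+1)^2}{\sqrt M}.$$
This is the claimed bound. ∎

**Corollary 1.** Fix a partition. Let $N^*$ be the least number of rollouts at passive gains that yields a $(1+\varepsilon)$-optimal gain in $\Omega$ with probability at least $1/2$. Here the worst case is over known weights in $\mathbb V$ with parameter $\chi$, and over plants satisfying Assumption 1 with Gaussian initial state. If $\varepsilon\le1/800$, $\varepsilon\ln\chi\le1$ and $m\ge(\chi/\varepsilon)^2$, then
$$m^{c_1\chi/\varepsilon}\le N^*\le m^{c_2\chi/\varepsilon}$$
for absolute constants $c_1,c_2>0$.

*Proof.* The upper bound is Theorem 2 with $\kappa=3$. For the lower bound, the hypotheses give $\ell\ge16$ and $m\ge2500\ell^2$. Hence
$$\binom{m-1}\ell\ge\Big(\frac{m-1}{\ell}\Big)^\ell\ge m^{\ell/2}.$$
Theorem 4 now gives $N^*\ge m^{\ell/4-1}-m\ge m^{\ell/8}$. ∎

### B. The condition on the weights is necessary

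We return to the original coordinates and drop Assumption 2.

**Theorem 5.** Suppose that $Q\notin\mathbb V$ or $R\notin\mathbb V$. Then there are $\varepsilon_0>0$ and a sequence of observable second-order port-Hamiltonian plants with Gaussian initial states that have the following property. For every algorithm that uses a bounded number of rollouts, and tests and returns gains in $\Omega$, the probability of returning a $(1+\varepsilon_0)$-optimal gain tends to zero along the sequence.

*Proof.* Label two blocks so that $Q_{21}\ne0$ (case Q) or $R_{21}\ne0$ (case R). Choose a unit vector $v$ supported in block 1, with $Q_{21}v\ne0$ in case Q and $R_{21}R_{11}^{-1}v\ne0$ in case R.

First consider the plant $\dot x_1=v^\top u$, $y=vx_1$, with $\bar x_1=1$. Its cost is
$$f_0(K)=\frac{v^\top Qv+(Kv)^\top R(Kv)}{2v^\top Kv}\in(0,\infty].$$
For $K\in\Omega$, the vector $Kv$ is supported in block 1. By the Cauchy–Schwarz inequality,
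$$(Kv)^\top R(Kv)\ge\frac{(v^\top Kv)^2}{v^\top R_{11}^{-1}v}.$$
It follows that $f_0$ attains its minimum $f_0^*$ over $\Omega$ at a gain $K^\circ$ that is a positive multiple of $R_{11}^{-1}$ on block 1 and zero elsewhere. Put $\nu=v^\top K^\circ v$, so that $x_1=e^{-\nu t}$ under $K^\circ$.

We add a second state along a unit vector $w$ supported in block 2. The two states are decoupled under every $K\in\Omega$. Below, $\lambda\to\infty$ indexes the plants.

*Case Q.* Choose $w$ with $w^\top Qv\ne0$, put $c=-w^\top Qv/w^\top Qw$, and take
$$\dot x_2=\lambda w^\top u,\qquad y=vx_1+\lambda wx_2,\qquad\bar x_2=c/\lambda.$$
Under $K\in\Omega$, the added output is $cw\,e^{-\lambda^2(w^\top Kw)t}$. The cost $f_\lambda(K)$ thus tends to $f_0(K)$ if $w^\top Kw>0$, and is infinite otherwise. On the other hand,
$$f_\lambda(K^\circ+\nu\lambda^{-2}ww^\top)\to f_0^*-\frac{c^2\,w^\top Qw}{2\nu}.$$

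*Case R.* Choose $w$ with $w^\top RK^\circ v\ne0$, put $c=-w^\top RK^\circ v/w^\top Rw$, and take
$$\dot x_2=-\nu x_2+\lambda^{-1}w^\top u,\qquad y=vx_1+\lambda^{-1}wx_2,\qquad\bar x_2=c.$$
For each fixed $K\in\Omega$, the added output and input tend to zero in $L^2$, so $f_\lambda(K)\to f_0(K)$. Under $K^\circ+\lambda ww^\top$, the added output still tends to zero, but the added input tends to $-cw\,e^{-\nu t}$. Hence
$$f_\lambda(K^\circ+\lambda ww^\top)\to f_0^*-\frac{c^2\,w^\top Rw}{2\nu}.$$

In both cases the plants are port-Hamiltonian with $H=I$, and they are observable because $C$ has full column rank. The costs converge pointwise on $\Omega$ to a function $f_\infty\ge f_0^*$. Moreover, $f_\lambda$ is infinite wherever $f_\infty$ is.

The displayed limits show that $\limsup_\lambda\inf_\Omega f_\lambda<f_0^*$. Choose $\varepsilon_0>0$ and $c_0<f_0^*$ such that $(1+\varepsilon_0)\inf_\Omega f_\lambda\le c_0$ for all large $\lambda$. By Lemma 6(b), the upper limit of the success probability is at most $\mathbb P_{f_\infty}(f_\infty(\hat K)\le c_0)=0$. ∎

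## VI. Conclusion

For port-Hamiltonian plants under Assumption 1, block diagonal passive gains can be tuned to any relative accuracy with a plant-independent number of feasible rollouts exactly when the weights share their block structure. In the range of Corollary 1, the minimax number is $m^{\Theta(\chi/\varepsilon)}$.

These results concern information. The constants are large, and Step 3 of Algorithm 2 is a possibly nonconvex offline problem for which we claim no efficient solver. The lower bounds apply to cost feedback and do not cover methods that record trajectories. Exact constraints other than block diagonality, and the sharp dependence on $\varepsilon$ for fixed $m$, remain open.

## Appendix

### A. Proof of Lemma 3

Use $2\cos\psi\,U_j=U_{j+1}+U_{j-1}$ with $U_{-1}=0$, and set $r_{-1}=1$. The second difference $r_{j-1}-2r_j+r_{j+1}$ equals $2/k^2$ for $0\le j\le k-2$, equals $1/k^2$ for $j=k-1$, and vanishes afterwards. Also,
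$$U_j+U_{j-1}=\frac{\sin((j+\frac12)\psi)}{\sin(\psi/2)}.$$
With $x=\psi/2$, summation by parts therefore gives
$$q\sum_{j\ge0}r_jU_j=1-\frac1{k^2}\sum_{j=0}^{k-1}(U_j+U_{j-1})=1-\frac{\sin^2kx}{k^2\sin^2x}.\tag{14}$$
This proves the upper bound. It also proves the lower bound when $\sin kx=0$.

For the remaining $x\in(0,\pi/2]$, we claim that
$$\frac{k^2}{\sin^2kx}-\frac1{\sin^2x}\ge\frac{k^2}4.\tag{15}$$
If $x\ge\pi/k$, this follows from $\sin x\ge2x/\pi\ge2/k$.

If $x<\pi/k$, use the expansion $\sin^{-2}x=\sum_{n\in\mathbb Z}(x-n\pi)^{-2}$. The left side of (15) equals $\sum_{k\nmid n}(x-n\pi/k)^{-2}$. This function is even and convex on $(-\pi/k,\pi/k)$. It is therefore at least its value at $0$, which is $(k^2-1)/3\ge k^2/4$.

Since $q=4\sin^2x$, (15) gives
$$\frac{\sin^2kx}{k^2\sin^2x}\le\frac1{1+k^2q/16}.$$
Substituting this into (14) proves the lower bound. ∎

### B. Proof of Lemma 7

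In the variables $(u,y)$, the relation $b=e_1+S_la$ is
$$y=c_l+\Gamma_lu,\qquad c_l=\sqrt2(I-S_l)^{-1}e_1,\qquad\Gamma_l=(I-S_l)^{-1}(I+S_l).$$
Thus $\varphi_{S_l}(K)=\|W_K(I+\Gamma_lK)^{-1}c_l\|^2$, where $W_K=(\Lambda+K^\top\Lambda K)^{1/2}$. Since $\|S_l\|<1$, there is $\alpha>0$ such that the symmetric part of every $\Gamma_l^{-1}$ is at least $\alpha I$.

*The plants.* We place the $l$-th static system in a narrow band around frequency $l$. For $\sigma>0$, take states $p_l,q_l\in\mathbb R^m$ and $z_l=(z_{l1},z_{l2})\in\mathbb R^2$, with
$$\dot p_l=-\sigma\Gamma_l^{-1}p_l-lq_l+\sigma^{1/2}u,\qquad\dot q_l=lp_l,$$
$$\dot z_{l1}=-\sigma^2z_{l1}-lz_{l2}+\sigma^{3/2}c_l^\top u,\qquad\dot z_{l2}=lz_{l1}-\sigma^2z_{l2},$$
$$y=\sum_{l=1}^M\big(\sigma^{1/2}p_l+\sigma^{3/2}c_lz_{l1}\big).$$
This plant is port-Hamiltonian with $H=I$.

Its closed loop is stable for every passive $K$, including $K=0$. To see this, take an eigenvector whose eigenvalue has nonnegative real part. The energy balance forces $p_l=0$ and $z_l=0$ for all $l$. Then $y=u=0$, and the first state equation forces $q_l=0$, a contradiction.

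Let $\bar x$ have $z_{l1}=2(M\sigma)^{-1/2}$ for every $l$, and all other coordinates zero. The free output has Fourier transform
$$\hat y_0(\omega)=\frac\sigma{\sqrt M}\sum_lc_l\Big(\frac1{\sigma^2+i(\omega-l)}+\frac1{\sigma^2+i(\omega+l)}\Big).\tag{16}$$
The frequency response is $G_\sigma=G_\sigma^0+G_\sigma^1$, where $\|G_\sigma^1(\omega)\|\le\sigma\sum_l\|c_l\|^2$ and, for $\omega\ne0$,
$$G_\sigma^0(\omega)=\sum_l\Big(\Gamma_l^{-1}+i\,\frac{\omega^2-l^2}{\sigma\omega}I\Big)^{-1}.$$

*A uniform bound.* Fix a passive $K$. Each summand $Y$ of $G_\sigma^0$ satisfies $\operatorname{Re}u^*Yu\ge\alpha\|Yu\|^2$. Hence
$$\operatorname{Re}u^*G_\sigma^0u\ge\frac\alpha M\|G_\sigma^0u\|^2.$$
Suppose that $(I+G_\sigma^0K)y=y'$, and put $u=-Ky$. Then $G_\sigma^0u=y-y'$ and $\operatorname{Re}u^*y\le0$, so
$$\frac\alpha M\|y-y'\|^2\le\operatorname{Re}u^*(y-y')\le\|K\|\,\|y\|\,\|y'\|.$$
This bounds $(I+G_\sigma^0K)^{-1}$ uniformly in $\omega$ and $\sigma$. For all sufficiently small $\sigma$, the same holds for $(I+G_\sigma K)^{-1}$.

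*The limit.* By Parseval's identity, the cost is
$$\frac1{2\pi}\int\|W_K(I+G_\sigma K)^{-1}\hat y_0\|^2\,d\omega.$$
The term of (16) centered at $\pm l$ has squared norm $\|c_l\|^2/(2M)$ in $L^2(d\omega/2\pi)$. As $\sigma\to0$, its part outside the window $|\omega\mp l|\le\sigma^{3/2}$ tends to zero in norm. By the uniform bound, these parts do not affect the limit of the cost.

For small $\sigma$ the $2M$ windows are disjoint, and $G_\sigma\to\Gamma_l$ uniformly on the two windows at $\pm l$. The cost therefore converges to $M^{-1}\sum_l\varphi_{S_l}(K)$. ∎
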